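# Scale Mixtures of Neural Network Gaussian Processes Are the Only Tractable Readout Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Yun, Yang and Lee showed that a prior on the scale of the last layer turns an infinitely-wide network into a scale mixture of Neural Network Gaussian Processes (NNGPs), and that posterior inference remains easy. We show that this is as far as a last-layer prior can go. We allow any joint distribution of the last-layer weights that is invariant under sign changes, with no independence or moment conditions, and assume only that the infinite-width limit exists. For ReLU networks of any depth, we prove a dichotomy. Either the limit is a scale mixture of NNGPs, or it is NP-hard to approximate its marginal likelihood, its posterior mean, or a sample from its posterior. Hardness already holds for regression with bounded data and unit Gaussian noise. It covers stable and horseshoe last layers, and even an NNGP with one extra neuron. For all non-affine Lipschitz activations, with the output scale given as input, we obtain the same dichotomy from the hardness of learning parity with noise.

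## 1 Introduction

A main attraction of infinitely-wide Bayesian neural networks is that their posteriors can be computed. Under Gaussian priors, such a network converges to an NNGP (Neal, 1996; Lee et al., 2018; Yang, 2019), and regression reduces to linear algebra. Lee et al. (2022) enlarged the class of limits by making the variance of the last layer, or *readout layer*, random. The resulting *scale mixtures of NNGPs* include Student's $t$ processes, and inference in them needs only one extra one-dimensional integral. They contrasted this with stable limits, for which they noted that comparable results are difficult to find.

We ask whether a better readout prior could give a larger class and keep inference tractable. The answer is no, unless $\mathsf P=\mathsf{NP}$. If the largest readout weight vanishes as the width grows, the limit is a scale mixture. In every other case, approximate inference with ReLU networks is NP-hard.

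Our reduction encodes a system of parity equations in a data set, so that a single neuron can correlate with the labels only if the system is nearly satisfiable. This alone does not make inference hard. An infinite network can fit any labels by using many neurons with large weights, and a heavy-tailed prior may charge very little for doing so. We therefore add *guard points*, which penalize large weights under every prior and cost the one useful neuron little. The resulting bound holds for all widths and all magnitudes of the readout weights, so we never need a description of the limit process.

### 1.1 Related Works

**Non-Gaussian limits and their posteriors.** Stable limits were suggested by Neal (1996) and established by Der & Lee (2005) and Favaro et al. (2020). Favaro et al. (2023) list inference with deep stable limits as an open problem. Lee et al. (2023) studied independent per-neuron variances and related non-Gaussian limits to weights that do not vanish. Our dichotomy has the same dividing line. Loría & Bhadra (2024) gave an MCMC sampler for a stable readout on one Gaussian layer of sign units, with a cost exponential in the input dimension. Theorem 3.4 applies to their model. We know of no earlier computational lower bound for these limits.

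**Hardness results.** The closest result is that of Celentano et al. (2021), which follows Bach (2017). They showed that interpolation by an infinite two-layer network with a readout of minimum $L^p$ norm is tractable for $p>1$, and NP-hard under randomized reductions for $p=1$. That result concerns optimization with one penalty, while ours concerns integration and classifies all sign-symmetric priors. Unlike in hardness results for belief networks (Dagum & Luby, 1993), our prior is fixed and the reduction chooses only the data.

Fitting one neuron to noisy labels is known to be NP-hard (Guruswami & Raghavendra, 2009; Manurangsi & Reichman, 2018). Theorem 3.4 uses the observation that one neuron correlates with a parity, which we take from Kalai et al. (2008) and Goel et al. (2017).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. An unmarked norm is Euclidean.

### 2.1 Wide Networks with Arbitrary Readouts

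For each input dimension $I$, consider the networks
$$f_n(x)=\sum_{j\in[n]}v_{n,j}\,\phi(g_n(x)_j),\qquad x\in\mathbb R^I .$$
The activation $\phi$ is either Lipschitz and not affine, or the sign function. The pre-activation $g_n$ is computed by a tensor program with Gaussian parameters (Yang, 2019). We use two facts about it, for any inputs $x_1,\dots,x_K$.

- The vectors $(g_n(x_k)_j)_{k\in[K]}$, $j\in[n]$, are exchangeable.
- (Master theorem.) There is a centered Gaussian process $Z$ such that the average of $H$ over these vectors converges almost surely to $\mathbb EH(Z(x_1),\dots,Z(x_K))$, for every measurable $H$ of polynomial growth.

The NNGP kernel is $\overline{\mathcal K}(x,x')=\mathbb E[\phi(Z(x))\phi(Z(x'))]$. A *scale mixture of NNGPs* is a process that, given $\sigma_v^2\sim\mathcal H$ on $[0,\infty)$, is centered Gaussian with kernel $\sigma_v^2\overline{\mathcal K}$.

We assume throughout that the architecture responds to every input direction.

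**Assumption 2.1.** There are constants $\sigma_0,\sigma_1,C_0>0$, independent of $I$, such that
$$Z(x)=b+\sigma_1\langle w,x\rangle+R(x),\qquad \mathbb ER(x)^2\le C_0\|x\|^3\quad\text{for }\|x\|\le1 .$$
Here $(b,w,R)$ is jointly centered Gaussian, and $b\sim\mathcal N(0,\sigma_0^2)$ and $w\sim\mathcal N(0,\mathrm{Id})$ are independent.

This holds for multi-layer perceptrons of any depth with biases and the usual activations (Appendix A).

**Definition 2.2.** A *readout prior* is a sequence of random vectors $v_n\in\mathbb R^n$, independent of $g_n$, whose laws do not depend on $I$ and are invariant under changing the sign of any coordinate. It is *diffuse* if $\|v_n\|_\infty\to0$ in probability. If the finite-dimensional distributions of $f_n$ converge for every $I$, we call the limit $f_\infty$ a *readout limit*.

Any normalization by the width is absorbed in $v_n$. The prior of Lee et al. (2022) is $v_n\mid\sigma_v^2\sim\mathcal N(0,\sigma_v^2\,\mathrm{Id}/n)$, which is diffuse.

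### 2.2 Inference Problems

An instance is a list of rational pairs $(x_k,y_k)_{k\in[K]}$, in any dimension, with $\|x_k\|\le1$ and $|y_k|\le1$. The model is
$$Y=F+\mathcal N(0,\mathrm{Id}),\qquad F=(\gamma f_\infty(x_k))_{k\in[K]},$$
where the output scale $\gamma\in(0,1]$ equals $1$ unless stated otherwise. We consider three problems.

- **Evidence:** compute $\log p(Y)$ within additive error $1$.
- **Mean:** compute $\mathbb E[F\mid Y]$ within $K^{-1/2}$ in each coordinate.
- **Sampling:** output a vector that, under some coupling, is within $K^{-1/2}$ of a posterior draw of $F$ in all coordinates with probability at least $3/4$.

Our main reduction starts from the following theorem.

**Theorem 2.3 (Håstad, 2001).** Fix $\eta\in(0,1/2]$. Consider systems of equations $s_{i_1}s_{i_2}s_{i_3}=\rho$ in $s\in\{\pm1\}^d$, each with three distinct indices and its own $\rho\in\{\pm1\}$. It is NP-hard to distinguish systems in which a fraction $1-\eta/2$ of the equations can be satisfied (YES) from those in which at most a fraction $1/2+\eta/2$ can (NO).

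For general activations we use the *learning parity with noise* (LPN) assumption (Blum et al., 1993). Let $s,z_1,z_2,\ldots$ be independent and uniform in $\{0,1\}^d$, and let $\chi_k=(-1)^{\langle s,z_k\rangle}$, flipped independently with probability $1/4$. The assumption is that no randomized polynomial-time algorithm distinguishes, with constant advantage, polynomially many pairs $(z_k,\chi_k)$ from pairs with independent uniform labels.

## 3 Results

Fix a readout limit $f_\infty$. We start with the tractable side. Call a scale mixture *effective* if $\overline{\mathcal K}(x,x)$ is bounded below by a positive constant on the unit ball, and if kernel values and the $\mathcal H$-masses of rational intervals can be computed to $N$ bits in time polynomial in $N$ and the input length.

**Theorem 3.1 (Diffuse Readouts).** *If the readout prior is diffuse, then $f_\infty$ is a scale mixture of NNGPs. For an effective scale mixture, Evidence, Mean and Sampling are solvable in polynomial time, also when $\gamma$ is part of the input.*

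The algorithm is a quadrature version of the importance sampler of Lee et al. (2022). Our main result is the converse.

**Theorem 3.2 (NP-Hardness).** *Let $\phi(t)=t_+$ and $\gamma=1$, and suppose that the readout prior is not diffuse. Then a polynomial-time algorithm for Evidence or for Mean implies $\mathsf P=\mathsf{NP}$, and one for Sampling implies $\mathsf{NP}\subseteq\mathsf{BPP}$. Evidence remains hard with additive error $cK^{1/12}$, for some $c>0$.*

**Corollary 3.3 (Dichotomy).** *For ReLU networks, every readout limit either is a scale mixture of NNGPs or has NP-hard approximate inference.*

Theorem 3.2 applies to independent symmetric $\alpha$-stable weights scaled by $n^{-1/\alpha}$, for all $\alpha<2$. It applies to the horseshoe, Bernoulli and beta priors of Lee et al. (2023) when they are used in the readout layer. It also applies to very small changes of a tractable model. For example, take the Gaussian prior and, with probability $10^{-6}$, give one neuron the weight $\pm10^{-6}$. The limit is within total variation distance $10^{-6}$ of the NNGP, and inference in it is NP-hard.

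The proof uses the homogeneity of ReLU. A cryptographic assumption removes this restriction.

**Theorem 3.4 (General Activations).** *Let $\phi$ be any non-affine Lipschitz function or the sign function, and let $\gamma$ be part of the input. If the readout prior is not diffuse, then under the LPN assumption none of the three problems has a randomized polynomial-time algorithm.*

**Remark 3.5 (Scope).** These are worst-case results, with growing input dimension and large constants that depend on the prior. They say nothing about data drawn from the model. They classify readout priors only, and do not cover non-Gaussian hidden layers or random hyperparameters in those layers.

### 3.1 The Hard Data Set

Take a system of $m_0$ equations in $d$ variables. For each equation $s_{i_1}s_{i_2}s_{i_3}=\rho$, each $\omega\in\{\pm1\}^3$, and each entry $l$ of the list $(-1,0,0,1)$, form a *probe point* and a sign
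$$z=d\,(\omega_1e_{i_1}+\omega_2e_{i_2}+\omega_3e_{i_3})+l\,e_0,\qquad \chi=(-1)^{l+1}\rho\,\omega_1\omega_2\omega_3 .$$
This gives $m=32m_0$ pairs $(z_p,\chi_p)$ with $\|z_p\|\le2d$.

Let $\kappa$ be a small constant, chosen later, with $1/\kappa$ an integer. Put
$$T=md^2/\kappa,\qquad M=T^3,\qquad \delta=T^{-12}.$$
The *guard points* are $z_i'=Me_i'$ for $i\in[M]$, where the $e_i'$ are $M$ new coordinate vectors. The data set contains

- each pair $(\delta z_p,\ \delta T\chi_p)$, repeated $\delta^{-2}/m$ times, and
- each pair $(\delta z_i',\ 0)$, repeated $\kappa T^2\delta^{-2}/M^3$ times.

Thus $T^{24}\le K\le2T^{24}$, and the construction takes polynomial time.

All inputs lie in a tiny ball, where the pre-activations of a deep network are nearly affine. The probe labels are orthogonal to affine functions, so only the kinks of the ReLUs can explain them. A perfect explanation gains $O(T^2)$ in log-likelihood. Hiding a large weight from all $T^3$ guard points costs much more than this.

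## 4 Conclusion

Among the limits obtained from sign-symmetric readout priors, the scale mixtures of Lee et al. (2022) are the only ones with polynomial-time inference, under standard hardness assumptions. One neuron that keeps a non-vanishing weight is enough to lose tractability. It remains open whether the same boundary holds when the labels are drawn from the model itself.

## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.
- M. Celentano, T. Misiakiewicz, A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.
- P. Dagum, M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 1993.
- R. Der, D. Lee. Beyond Gaussian processes: on the distributions of infinite networks. *NIPS*, 2005.
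- S. Favaro, S. Fortini, S. Peluchetti. Stable behaviour of infinitely wide deep neural networks. *AISTATS*, 2020.
- S. Favaro, S. Fortini, S. Peluchetti. Deep stable neural networks: large-width asymptotics and convergence rates. *Bernoulli*, 2023.
- S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.
- V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.
- J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
- A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang, F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. *JMLR*, 2023.
- H. Lee, E. Yun, H. Yang, J. Lee. Scale mixtures of neural network Gaussian processes. *ICLR*, 2022. arXiv:2107.01408.
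- J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington, J. Sohl-Dickstein. Deep neural networks as Gaussian processes. *ICLR*, 2018.
- J. Loría, A. Bhadra. Posterior inference on shallow infinitely wide Bayesian neural networks under weights with unbounded variance. *UAI*, 2024.
- P. Manurangsi, D. Reichman. The computational complexity of training ReLU(s). arXiv:1810.04207, 2018.
- R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
- H. Rosenthal. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.*, 1970.
- G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. *NeurIPS*, 2019.

## A Details on Assumption 2.1

Consider a multi-layer perceptron whose first-layer weights and biases have fixed positive variances. (If the weight variance is divided by $I$, rescale the inputs by $\sqrt I$.) Let its inner activation $\varphi$ be Lipschitz and non-constant, with $\varphi'$ of bounded variation. ReLU, erf and tanh all qualify.

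The first layer satisfies the assumption with $R=0$. Suppose that some layer satisfies it, put $u=\sigma_1\langle w,x\rangle$, and write
$$\varphi(Z(x))=\varphi(b)+\varphi'(b)u+E(x).$$
With $\mu$ the finite measure $|\varphi''|$, we have
$$|E(x)|\le C|R(x)|+|u|\,\mu([b-|u|,b+|u|]).$$
Since $b$ has a bounded density and is independent of $u$, the conditional second moment of the last factor given $u$ is at most $C|u|$. Hence $\mathbb EE(x)^2\le C\|x\|^3$.

The next pre-activation is an independent bias plus a constant times $\mathcal W(\varphi(Z(x)))$, where $\mathcal W$ is a linear isometry from $L^2$ into a space of centered Gaussian variables. The variables $\varphi(b),\varphi'(b)w_1,\dots,\varphi'(b)w_I$ are nonzero and orthogonal, and the last $I$ have equal norms. So the next layer satisfies the assumption too.

## B Proofs

We normalize $\sigma_1=1$ by rescaling the argument of $\phi$. For ReLU, we absorb this factor in $v_n$. Positive constants $c,C$ may depend on the model, but not on the width, the particular weights or the instance. Instances are assumed sufficiently large.

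### B.1 Reduction to Independent Neurons

Write $v_{n,j}=\varepsilon_ja_j$, where $a_j=|v_{n,j}|$ and the $\varepsilon_j$ are uniform signs, independent of each other and of $a$.

**Lemma B.1.** *Fix $a$. Let $(D_j)$ be independent of the signs, with $\mathbb P(|D_j|\ge1)\ge q$ for all $j$ in a set $J$. Then*
$$\mathbb P\Big(\big(\textstyle\sum_j\varepsilon_ja_jD_j\big)^2\ge\frac q4\sum_{j\in J}a_j^2\Big)\ge \frac q{24}.$$

*Proof.* The ratio $\sum_Ja_j^2\mathbf 1\{|D_j|\ge1\}/\sum_Ja_j^2$ lies in $[0,1]$ and has mean at least $q$. So it is at least $q/2$ with probability at least $q/2$. Given $(D_j)$, the signed sum $X$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $X^2\ge\frac12\mathbb EX^2$ with probability at least $1/12$. ∎

**Lemma B.2.** *The sequence $\|v_n\|$ is tight. If $Z_j$ are independent copies of $Z$, independent of $v_n$, then $\sum_jv_{n,j}\phi(Z_j)$ also converges to $f_\infty$.*

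*Proof.* Choose $t>0$ with $\mathbb P(|\phi(b)|\ge t)>0$. By exchangeability and the master theorem, $\mathbb P(|\phi(g_n(0)_j)|\ge t)\ge c$ for large $n$. Lemma B.1 gives $\mathbb P(|f_n(0)|\ge cx)\ge c\,\mathbb P(\|v_n\|\ge x)$ for all $x>0$. Since $f_n(0)$ is tight, so is $\|v_n\|$.

Fix the inputs, and let $\xi_j=(\phi(g_n(x_k)_j))_k$ and $\xi_j'=(\phi(Z_j(x_k)))_k$. The two empirical measures converge almost surely to the same law, together with their second moments. Their Wasserstein-2 distance therefore tends to zero. That is, for an optimal permutation $\pi$,
$$e_n=\tfrac1n\textstyle\sum_j\|\xi_j-\xi'_{\pi(j)}\|^2\to0 .$$
Let $\tau$ be an independent uniform permutation. By exchangeability, $(\xi_{\tau(j)})_j$ and $(\xi'_{\pi\tau(j)})_j$ have the laws of $\xi$ and $\xi'$. Given $(a,\xi,\xi')$, the vector $\sum_jv_{n,j}(\xi_{\tau(j)}-\xi'_{\pi\tau(j)})$ has second moment $\|v_n\|^2e_n$, which tends to zero in probability. ∎

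*Proof of Theorem 3.1.* Given $a$, the characteristic function of $\sum_jv_{n,j}\xi_j'$ is $\prod_j\mathbb E\cos(a_j\langle t,\xi_j'\rangle)$. When $\|a\|$ is bounded and $\|a\|_\infty\to0$, this equals $\exp(-\frac12\|a\|^2t^\top\overline{\mathcal K}t)+o(1)$. So $f_\infty$ is the scale mixture given by any subsequential limit law $\mathcal H$ of $\|v_n\|^2$.

For the algorithm, let $\Sigma$ be the kernel matrix times $\gamma^2$. Given $\sigma_v^2=s$, the evidence is $p_s=\mathcal N(Y;0,\mathrm{Id}+s\Sigma)$. The posterior of $F$ is $\mathcal N(B_sY,B_s)$, where $B_s=\mathrm{Id}-(\mathrm{Id}+s\Sigma)^{-1}$. Each eigenvalue $\lambda$ of $\Sigma$ satisfies $\lambda/(1+s\lambda)\le CK/(1+s)$. Hence $\log p_s$ and $B_s$ are $CK^2$-Lipschitz in $u=\log(1+s)$.

We also have $p(Y)\ge e^{-CK\log(2K)}$ and $p_s\le(1+c\gamma^2s)^{-1/2}$. So $u$ can be cut off at a polynomial value with negligible relative error. Divide the remaining range into cells of inverse-polynomial length, use one value of $s$ in each, and compute their $\mathcal H$-masses to polynomially many bits. This finite Gaussian mixture solves all three problems. The eigenvalues of $\mathrm{Id}+s\Sigma$ lie in $[1,e^{\mathrm{poly}}]$, so polynomial precision suffices throughout. ∎

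### B.2 A Gap That All Three Problems Detect

For a data set, define
$$\ell_t(F)=\exp\big(t\langle Y,F\rangle-\tfrac12\|F\|^2\big),\qquad \psi(t)=\log\mathbb E\,\ell_t(F),$$
where the expectation is under the prior. Call the data set *$\Delta$-positive* if $\psi(1)\ge4\Delta$, and *$\Delta$-negative* if $\psi(2)-\psi(0)\le\Delta$.

**Lemma B.3.** *Let $\Delta\ge3+3\|Y\|_1K^{-1/2}$. A solution to Evidence, even with error $\Delta$, or to Mean distinguishes $\Delta$-positive from $\Delta$-negative data sets. A solution to Sampling does so with probability at least $2/3$.*

*Proof.* The function $\psi$ is convex and even, and $\psi(0)\le0$.

For Evidence, $\log p(Y)=\psi(1)+\log\mathcal N(Y;0,\mathrm{Id})$. In the negative case, $\psi(1)\le\psi(2)\le\Delta$.

For Mean, $\langle Y,\mathbb E[F\mid Y]\rangle=\psi'(1)$, and convexity gives $\psi(1)\le\psi'(1)\le\psi(2)-\psi(0)$. The allowed error changes an inner product with $Y$ by at most $\Delta/3$.

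For Sampling, $\mathbb E[e^{\pm\langle Y,F\rangle}\mid Y]=e^{\psi(1\pm1)-\psi(1)}$. By Markov's inequality, with posterior probability at least $1-e^{-\Delta}$, we have $\langle Y,F\rangle>3\Delta$ in the positive case and $\langle Y,F\rangle<2\Delta$ in the negative case. Thresholding at $5\Delta/2$ succeeds with probability at least $3/4-e^{-3}>2/3$. ∎

From now on, the prior is not diffuse. Call a vector $a$ *admissible* if $\|a\|_\infty\ge1/A$ and $\|a\|\le A$. By tightness, we can fix an integer $A\ge1$ such that, for infinitely many $n$, the vector $(|v_{n,j}|)_j$ is admissible with probability at least $1/A$.

For a deterministic vector $a_1\ge a_2\ge\dots\ge0$ of any finite length, let $\Lambda_a(t)$ be the expectation of $\ell_t$ under the network $\sum_j\varepsilon_ja_j\phi(Z_j)$. Since $\ell_t$ is bounded and continuous, Lemma B.2 gives
$$\frac1A\inf_{a\text{ admissible}}\Lambda_a(t)\ \le\ e^{\psi(t)}\ \le\ \sup_a\Lambda_a(t).\tag{1}$$

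Split the network's output as $F=h+F'$, where $h$ comes from the first neuron. Then $\ell_1(F)=\ell_1(h)\,\ell_0(F')\,e^{\langle Y-h,F'\rangle}$. Since $F'$ is symmetric and independent of $h$, and $\cosh\ge1$,
$$\Lambda_a(1)\ge\mathbb E\ell_1(h)\cdot\Lambda_{(a_2,a_3,\dots)}(0).\tag{2}$$

### B.3 Proof of Theorem 3.2

We use the data set of Section 3.1, and call the probe and guard points *design points*. Put $\beta=b/\delta$, $r(z)=R(\delta z)/\delta$ and $U(z)=\langle w,z\rangle+r(z)$. By homogeneity, the network's value at $\delta z$ is $\delta f(z)$, where
$$f(z)=\sum_j\varepsilon_ja_j\,(\beta_j+U_j(z))_+ .$$
The multiplicities in the data set were chosen so that
$$\ell_t=\exp\big(tTS(f)-\tfrac12Q(f)-\tfrac12\kappa T^2G(f)\big),$$
where
$$S(f)=\frac1m\sum_p\chi_pf(z_p),\qquad Q(f)=\frac1m\sum_pf(z_p)^2,\qquad G(f)=\frac1M\sum_i\frac{f(z_i')^2}{M^2}.$$

There are at most $2T^3$ design points. At each of them, $\mathbb Er(z)^2\le C_0\delta M^3=C_0T^{-3}$. Thus $\mathbb EU(z)^2\le2\|z\|^2$, and
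$$\mathbb P(|r(z)|>1\text{ at some design point})\le e^{-cT^3}.\tag{3}$$
Note also that $m\le T$ and $d^2\le T$.

**Lemma B.4 (One neuron).** *In the NO case, every function $\nu(z)=(\beta+\langle u,z\rangle)_+$ satisfies $|S(\nu)|\le\eta|u_0|/4$. In the YES case, there is $u^*$ in the span of $e_0,\dots,e_d$ with $\|u^*\|^2\le2$ such that $\nu^*(z)=(\langle u^*,z\rangle-3)_+$ satisfies $S(\nu^*)\ge1/64$ and $Q(\nu^*)\le1$.*

*Proof.* Let $P(s)$ be the average of $\rho\,s_{i_1}s_{i_2}s_{i_3}$ over the equations. In the NO case, $P\le\eta$ on $\{\pm1\}^d$. Since $P$ is odd and multilinear, $|P|\le\eta$ on $[-1,1]^d$.

Put $t=\beta+d(\omega_1u_{i_1}+\omega_2u_{i_2}+\omega_3u_{i_3})$. The signed sum over $l$ is
$$(t+u_0)_++(t-u_0)_+-2t_+=(|u_0|-|t|)_+=|u_0|\,\mathbb Ee^{\mathrm i\Theta t},$$
for a real random variable $\Theta$ whose law depends only on $u_0$, because the triangular function is a characteristic function. Averaging over $\omega$ and the equations gives
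$$S(\nu)=\frac{|u_0|}4\,\mathbb E\big[\mathrm i^3e^{\mathrm i\Theta\beta}P\big(\sin(d\Theta u_1),\dots,\sin(d\Theta u_d)\big)\big].$$
This proves the first claim.

In the YES case, take $s$ with $P(s)\ge1/2$, and let $u^*=e_0+\sum_is_ie_i/d$ and $\beta=-3$. The triangular function equals $1$ if $\omega=(s_{i_1},s_{i_2},s_{i_3})$ and $0$ otherwise. So $S(\nu^*)=P(s)/32$. Also $0\le\nu^*\le1$ at every probe point. ∎

**Lemma B.5 (The remaining neurons).** *If $\|a\|\le A$, then $\log\Lambda_a(0)\ge-8\kappa A^2T^2-CT$.*

*Proof.* A neuron vanishes at all design points with probability at least $1/3$. Indeed, $\mathbb P(b<-\sigma_0/10)>0.45$, while $\max_z|\delta U(z)|\to0$ in probability. At the cost of a factor $3^{-T}$, we may therefore delete the $T$ largest weights and assume $a_j^2\le A^2/T$ for all $j$.

Write
$$(\beta+U(z))_+=\mathbf 1\{\beta>0\}(\beta+U(z))+k(z),\qquad |k(z)|\le|U(z)|\,\mathbf 1\{|\beta|\le|U(z)|\},$$
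and split $f=f^{\rm lin}+f^{\rm kink}$ accordingly.

The process $\varepsilon_j(\beta_j+U_j)$ has the law of $\beta+U$ and is independent of $\mathbf 1\{\beta_j>0\}$. Hence $f^{\rm lin}$ has the law of $\beta+U$ times an independent factor in $[0,A]$. By Markov's inequality, the independence of $b$ and $w$, and (3), the following hold together with probability at least $c\delta$:
$$|\beta|\le1,\qquad Q(\langle w,\cdot\rangle)\le16d^2,\qquad G(\langle w,\cdot\rangle)\le4,\qquad\max_z|r(z)|\le1 .$$
So $Q(f^{\rm lin})\le Cd^2$ and $G(f^{\rm lin})\le9A^2$ with probability at least $c\delta$.

Now fix a design point and put $X=k(z)/\|z\|$. If $|U(z)|\le\|z\|\log T$, then $|X|\le\log T$, and $X=0$ unless $|\beta|\le M\log T$. The latter event has probability at most $C\delta T^3\log T$. The Gaussian tail $|U(z)|>\|z\|\log T$ contributes less than any power of $1/T$ to a fixed moment of $X$. Hence $\mathbb EX^2$ and $\mathbb EX^{20}$ are both at most $\delta T^4$.

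For independent centered $V_j$, the inequality of Rosenthal (1970) states that $\mathbb E(\sum V_j)^{20}\le C[(\sum\mathbb EV_j^2)^{10}+\sum\mathbb EV_j^{20}]$. Since $\sum_ja_j^{20}\le A^{20}T^{-9}$, it gives
$$\mathbb E\big(f^{\rm kink}(z)/\|z\|\big)^{20}\le C\big[(\delta T^4)^{10}+\delta T^{-5}\big]\le C\delta T^{-5}.$$
By a union bound, $|f^{\rm kink}(z)|\le\|z\|$ at all design points, except with probability $C\delta T^{-2}=o(\delta)$.

Altogether, $Q(f)\le CT$ and $G(f)\le16A^2$ with probability at least $c\delta$. The lemma follows. ∎

**Lemma B.6 (Completeness).** *Put $\theta=1/(320A^2)$. In the YES case, uniformly over admissible $a$,*
$$\log\Lambda_a(1)\ge\big(\theta/128-9\kappa A^2-o(1)\big)T^2 .$$

*Proof.* Let $\lambda=\theta T/a_1$, so that $\theta T/A\le\lambda\le A\theta T$. Consider the independent conditions
$$\varepsilon_1=1,\qquad|\beta_1+3\lambda|\le1,\qquad|w_{1,i}-\lambda u_i^*|\le1\ \ (0\le i\le d),\qquad G(\langle w_1,\cdot\rangle)\le2 .$$
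A standard normal variable lies within $1$ of $x$ with probability at least $e^{-x^2-2}$. So the conditions hold with probability at least
$$c\delta\,e^{-2\lambda^2-2(d+1)}\ge\exp\big(-2A^2\theta^2T^2-o(T^2)\big).$$
By (3), the last bound still holds if we also require $\max_z|r_1(z)|\le1$.

On this event, the first term of $f$ differs from $\theta T\nu^*$ by at most $A(3d+3)=o(T)$ at each probe point. Since $\beta_1+r_1(z)\le0$, its value of $G$ is at most $2A^2$. Lemma B.4 now gives
$$T^{-2}\log\mathbb E\ell_1(h)\ge\frac\theta{64}-\frac{\theta^2}2-2A^2\theta^2-\kappa A^2-o(1)\ge\frac\theta{128}-\kappa A^2-o(1).$$
Apply (2) and Lemma B.5. ∎

The next lemma places no restriction on the number or the size of the weights.

**Lemma B.7 (Soundness).** *There is $\eta>0$, depending only on $\kappa$, such that in the NO case every $a$ satisfies $\Lambda_a(2)\le2+e^{2\kappa T^2}$.*

*Proof.* Since $S^2\le Q$, we have $2TS-Q/2\le2T^2$. Thus $\ell_2\le e^{2T^2}$ always, and $\ell_2\le1$ if $G>4/\kappa$. Also $\ell_2\le e^{2\kappa T^2}$ if $S<\kappa T$. It therefore suffices to prove
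$$\mathbb P\big(G(f)\le4/\kappa,\ S(f)\ge\kappa T\big)\le e^{-2T^2}.\tag{4}$$
Let $J=\{j:\beta_j\ge-M\}$ and $W=\sum_{j\in J}a_j^2$. The indices belong to $J$ independently, each with probability at least $1/2$.

*Step 1: the guard points detect $W$.* We show that, for an absolute constant $c_1>0$,
$$\mathbb P(G(f)<c_1W)\le2e^{-c_1M}.\tag{5}$$
The vector $(b/\sigma_0,(U(z_i')/M)_{i\in[M]})$ is a standard Gaussian vector plus a perturbation whose expected squared norm is $o(1)$. Its covariance thus lies between $\frac12\mathrm{Id}$ and $2\,\mathrm{Id}$. We may therefore write
$$U_j(z_i')/M=\xi_{ji}+\zeta_{ji}/2,$$
where the $\zeta_{ji}$ are independent standard normal variables, independent of $(b,\xi)$, and $\xi_j$ is centered Gaussian with covariance at most $2\,\mathrm{Id}$. In particular, $\mathbb Ee^{\|\xi_j\|^2/8}\le2^{M/2}$.

Condition on $J$, assume $W>0$, and put $\pi_j=a_j^2/W$ for $j\in J$. The conditioning at most doubles the last expectation for such $j$. By convexity and Markov's inequality,
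$$\mathbb P\Big(\sum_{j\in J}\pi_j\|\xi_j\|^2>16M\ \Big|\ J\Big)\le2^{M/2+1}e^{-2M}\le e^{-M}.$$
Fix $(b,\xi,\varepsilon)$ outside this event. At least $M/2$ indices $i$ satisfy $\sum_J\pi_j\xi_{ji}^2\le32$. For each of them, the set $J_i=\{j\in J:|\xi_{ji}|\le8\}$ satisfies $\sum_{J_i}a_j^2\ge W/2$.

The variables
$$V_i=f(z_i')/M=\sum_j\varepsilon_ja_j\,(\beta_j/M+\xi_{ji}+\zeta_{ji}/2)_+$$
are now independent. Let $V_i'$ be formed with an independent copy $\zeta'$ of $\zeta$. Then $V_i-V_i'=\sum_ja_jD_j$ with independent symmetric $D_j$. For $j\in J_i$ we have $\beta_j/M+\xi_{ji}\ge-9$. Hence $|D_j|\ge1$ whenever $\zeta_{ji}\ge20$ and $\zeta_{ji}'\le0$, an event whose probability $q>0$ is an absolute constant.

For each of the indices $i$ selected above, Lemma B.1 gives $\mathbb P((V_i-V_i')^2\ge qW/8)\ge q/24$. So $\mathbb P(V_i^2\ge qW/32)\ge q/48$. By Chernoff's bound, at least $qM/192$ indices satisfy $V_i^2\ge qW/32$, except with probability $e^{-qM/768}$. This proves (5) with $c_1=q^2/6144$.

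Put $W_0=4/(c_1\kappa)$. By (5), it remains to bound $\mathbb P(W\le W_0,\ S(f)\ge\kappa T)$. Write $S(f)=\sum_j\varepsilon_ja_jS_j$, where $S_j=S((\beta_j+U_j)_+)$. By Lemma B.4,
$$|S_j|\le H_j:=\frac\eta4|w_{j,0}|+\frac1m\sum_p|r_j(z_p)| .$$
For large $T$, the variable $H_j$ is a convex combination of absolute values of centered Gaussian variables with standard deviation at most $\eta/2$. Hence $\mathbb E\cosh(tH_j)\le e^{t^2\eta^2/8}$ for all $t$, and $\mathbb EH_j^4\le1$.

*Step 2: neurons in $J$.* Since $\cosh-1$ is nonnegative,
$$\mathbb E[e^{t\varepsilon_jS_j}\mid j\in J]\le1+2(e^{t^2\eta^2/8}-1)\le e^{t^2\eta^2/4}.$$
The neurons remain independent given $J$. So on $\{W\le W_0\}$,
$$\mathbb P\Big(\sum_{j\in J}\varepsilon_ja_jS_j\ge\frac{\kappa T}2\ \Big|\ J\Big)\le\exp\Big(-\frac{\kappa^2T^2}{4\eta^2W_0}\Big)\le e^{-3T^2},$$
where we choose $\eta^2\le\kappa^2/(12W_0)$.

*Step 3: neurons outside $J$.* Let $B=\sum_j\min(a_j^2,1)$. Suppose first that $B>M$. Then $W$ dominates a sum of independent $[0,1]$-valued variables with mean at least $M/2$. Since $W_0<M/4$, Chernoff's bound gives $\mathbb P(W\le W_0)\le e^{-M/16}$.

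Suppose instead that $B\le M$. For $j\notin J$, we have $S_j=0$ outside the event $E_j=\{\max_pU_j(z_p)>M\}$, and
$$\mathbb P(E_j)\le m\,e^{-M^2/(16d^2)}\le e^{-T^4}.$$
At most $M$ neurons have $a_j>1$, and the probability that $E_j$ occurs for one of them is at most $Me^{-T^4}$. By Cauchy–Schwarz, the sum of $\varepsilon_ja_jS_j$ over $j\notin J$ with $a_j\le1$ has second moment at most $M\,\mathbb E[H_1^2\mathbf 1_{E_1}]\le Me^{-T^4/2}$. So the neurons outside $J$ contribute less than $\kappa T/2$ to $S(f)$, except with probability $2Me^{-T^4/2}$.

The exceptional probabilities in the three steps sum to less than $e^{-2T^2}$ for large $T$. This proves (4). ∎

*Proof of Theorem 3.2.* The prior determines $A$ and $\theta$. Choose $\kappa$ with $60\kappa A^2\le\theta/128$, and then $\eta$ as in Lemma B.7. Apply the construction to the instances of Theorem 2.3, and put $\Delta=11\kappa A^2T^2$.

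In the YES case, (1) and Lemma B.6 give
$$\psi(1)\ge(51\kappa A^2-o(1))T^2\ge4\Delta .$$
In the NO case, (1) and Lemmas B.5 and B.7 give
$$\psi(2)-\psi(0)\le(2\kappa+8\kappa A^2+o(1))T^2\le\Delta .$$
Finally, $\|Y\|_1=T/\delta$ and $K\ge\delta^{-2}$, so $\|Y\|_1K^{-1/2}\le T$. Lemma B.3 applies, and $\Delta\ge cK^{1/12}$. ∎

### B.4 Proof of Theorem 3.4

Given $K=d^{60}$ pairs $(z_k,\chi_k)$, set
$$x_k=d^{-20}z_k,\qquad y_k=\chi_k/2,\qquad\gamma=d^{-6},\qquad\Delta=d^{50}.$$
By Lemma B.3, it suffices to show that, with probability $1-o(1)$, uniform labels give a $\Delta$-negative data set and noisy parities give a $\Delta$-positive one. If $\|a\|\le A$, Jensen's inequality gives
$$\log\Lambda_a(0)\ge-\tfrac12\mathbb E\|F\|^2\ge-CK\gamma^2=-Cd^{48}.\tag{6}$$

*Uniform labels.* The average of $e^{\psi(2)}$ over the labels is $\mathbb E\prod_k\cosh(F_k)e^{-F_k^2/2}\le1$. So $\psi(2)\le d$ with probability at least $1-e^{-d}$. By (1) and (6), the data set is then $\Delta$-negative.

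*Noisy parities.* With probability $1-o(1)$, the average of $\chi_k(-1)^{\langle s,z_k\rangle}$ is at least $1/4$. Then some $l\in\{0,\dots,d\}$ satisfies
$$\Big|\frac1K\sum_k\chi_k\mathbf 1\{\langle s,z_k\rangle=l\}\Big|\ge\frac1{4(d+1)}.$$
We claim that there are $t\in[0,Cd]$ and $b^*\in[-Cd^2,Cd^2]$ with
$$\Big|\frac1K\sum_k\chi_k\,\phi(b^*+t\langle s,z_k\rangle)\Big|\ge\frac cd.\tag{7}$$
For the sign function, take $t=1$ and one of $b^*=-l\pm\frac12$.

Otherwise, $\phi$ is continuous and not affine. So there are $t_0$ and $\alpha>0$ such that
$$\Phi(u)=\phi(t_0+u+\alpha)+\phi(t_0+u-\alpha)-2\phi(t_0+u)$$
satisfies $\Phi(0)\ne0$. The function $\Phi$ has the antiderivative $\int_0^\alpha[\phi(t_0+u+y)-\phi(t_0+u-y)]\,dy$, which is bounded because $\phi$ is Lipschitz. Hence, for every integer $u$ and every $L>0$,
$$\Big|\frac1L\int_0^L\Phi(tu)\,dt-\Phi(0)\mathbf 1\{u=0\}\Big|\le\frac CL .$$
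Take $u=\langle s,z_k\rangle-l$, and let $L$ be a large constant times $d$. Then some $t\le L$ and one of the three terms of $\Phi$ give (7). In both cases, (7) survives, with a smaller $c$, if each argument of $\phi$ moves by at most $3d^{-2}$.

Now require that $\varepsilon_1$ is the sign of the average in (7), that $|b_1-b^*|\le d^{-2}$, and that $|w_{1,i}-d^{20}ts_i|\le1$ for all $i$. This has probability at least $e^{-Cd^{43}}$. Require also that $|R_1(x_k)|\le d^{-2}$ for all $k$. Since $\mathbb ER(x_k)^2\le C_0d^{-58.5}$, this last condition fails with probability at most $e^{-d^{54}}$.

On the resulting event, $Z_1(x_k)$ is within $3d^{-2}$ of $b^*+t\langle s,z_k\rangle$. For admissible $a$, the first neuron therefore satisfies $\langle Y,h\rangle\ge cK\gamma/d=cd^{53}$ and $\|h\|^2\le CK\gamma^2d^4=Cd^{52}$. By (1), (2) and (6),
$$\psi(1)\ge cd^{53}-Cd^{52}-Cd^{48}-Cd^{43}\ge4\Delta .$$
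So the data set is $\Delta$-positive. ∎
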